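\documentclass[runningheads,envcountsame]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts, amsmath, amssymb}
\usepackage{hyperref}
\usepackage{cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ball}{\{0,1\}^n_{\leq k}}
\newcommand{\OMB}{\mathrm{OMB}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\spnewtheorem{fact}[theorem]{Fact}{\bfseries}{\itshape}

\begin{document}

\title{A Sharp Threshold for Decision Lists on Hamming Balls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A polynomial threshold function (PTF) computes a Boolean function as the sign of an integer polynomial, and its weight is the sum of the absolute values of the coefficients. Podolskii and Proskurin~\cite{PP} found that decision lists on the Hamming ball $\ball$ need weight exponential in $n$ when the degree is a small multiple of $\sqrt{k}$, and only polynomial weight when it is a large multiple. We ask what happens in between, and show that there is a sharp threshold at degree $\frac{\pi}{2}\sqrt{k}$.

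At degree $\lceil \frac{\pi}{2}\sqrt{k}\, \rceil$ every decision list has a PTF of weight $n^{O(\sqrt{k})}$. For every $\varepsilon>0$, all large $k$ and all $d \leq (\frac{\pi}{2}-\varepsilon)\sqrt{k}$, the ODD-MAX-BIT list requires weight $2^{\Omega(n/d^2)}$, as it does on the whole cube. The lower bound uses Ramsey's theorem and a discrete analogue of Uhrig's pulse sequence from quantum control.

We also show that the transition is abrupt. For each degree $d$, all but at most $d$ radii $k$ give either weight $O(n^d)$ or weight $2^{\Theta(n)}$.
\end{abstract}

\section{Introduction}

This paper is about the weight of polynomial threshold functions on sparse inputs.

\begin{definition}
Let $S \subseteq \{0,1\}^n$. A multilinear polynomial $p$ with integer coefficients is a polynomial threshold function (PTF) for $f \colon S \to \{-1,1\}$ if $f(x)p(x) > 0$ for all $x \in S$. Its weight $\|p\|$ is the sum of the absolute values of its coefficients.
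\end{definition}

The functions that we represent are decision lists.

\begin{definition}
A decision list consists of literals $\ell_1, \ldots, \ell_h$ and outputs $b_1, \ldots, b_{h+1} \in \{-1,1\}$. It returns $b_i$ if $\ell_i$ is the first true literal, and $b_{h+1}$ if no literal is true. The list ODD-MAX-BIT, denoted by $\OMB_n$, returns $(-1)^i$ for the largest $i$ with $x_i = 1$, and returns $1$ on $0^n$.
\end{definition}

The degree and the weight of a PTF govern the running time and the mistake bound of the Winnow algorithm run on monomials. Klivans and Servedio~\cite{KS} used this to learn decision lists. On the Boolean cube the tradeoff is known for $d = O((n/\log n)^{1/3})$. Beigel~\cite{Beigel} proved that $\OMB_n$ requires weight $2^{\Omega(n/d^2)}$ at degree $d$. Podolskii and Proskurin~\cite{PP}, building on~\cite{KS} and on polynomials of Sherstov~\cite{Sherstov}, proved that $2^{O(n/d^2)}$ suffices for every list. Larger degrees were considered by Servedio, Tan and Thaler~\cite{STT}.

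Now let the domain be the Hamming ball $\ball$ of vectors with at most $k$ ones. Long and Servedio~\cite{LS} studied weights on this domain for degree one. For higher degrees, Podolskii and Proskurin~\cite{PP} discovered two regimes. There are constants $c_1$ and $c_2$ such that Beigel's bound persists for $d \leq c_1\sqrt{k}$, whereas weight $n^{O(\sqrt{k})}$ suffices for $d \geq c_2\sqrt{k}$.

So for a fixed radius the weight falls from exponential to polynomial in $n$ while the degree changes by a constant factor. It is natural to ask how it falls. There could be a range of ratios $d/\sqrt{k}$ with intermediate growth, such as $2^{\sqrt{n}}$, or there could be one critical ratio. As far as we know, this question has not been raised.

\paragraph*{Our results}

There is one critical ratio, and it equals $\pi/2$. Let $W(n,k,d)$ be the least $W$ such that every decision list has a PTF on $\ball$ of degree at most $d$ and weight at most $W$.

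\begin{theorem} \label{thm:upper}
Let $n \geq k \geq 2$ and $d = \lceil \frac{\pi}{2}\sqrt{k}\, \rceil$. Then $W(n,k,d) \leq k^{O(\sqrt{k})} n^d$.
\end{theorem}

The main result is the matching lower bound.

\begin{theorem} \label{thm:lower}
For every $\varepsilon \in (0,1)$ there are $\delta > 0$ and $k_0$ with the following property. If $n \geq k \geq k_0$ and $1 \leq d \leq (\frac{\pi}{2} - \varepsilon)\sqrt{k}$, then every PTF of degree at most $d$ for $\OMB_n$ on $\ball$ has weight at least $2^{\lfloor \delta n/d^2 \rfloor}$.
\end{theorem}

Together with the upper bound of~\cite{PP}, this gives $W(n,k,d) = 2^{\Theta(n/d^2)}$ in this range of degrees, once $n$ is large in terms of $k$. Thus, below the threshold, sparsity saves at most a constant factor in the exponent. Above the threshold, extra degree hardly helps, and the same constant appears in the weight.

\begin{corollary} \label{cor:exponent}
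Let $k \to \infty$ and $k = n^{o(1)}$. Then $W(n,k,d) = n^{(\pi/2 + o(1))\sqrt{k}}$, uniformly over all $d \geq \lceil \frac{\pi}{2}\sqrt{k}\, \rceil$.
\end{corollary}

For these radii the corollary covers the case $k = o(d^2)$, which was left open in~\cite{PP}. Our last result bounds the width of the transition.

\begin{theorem} \label{thm:width}
There are integers $K(d) = (4/\pi^2 + o(1))d^2$ such that, for all fixed $k, d \geq 1$ and $n \to \infty$,
\begin{enumerate}
\item if $k < K(d)$, then $W(n,k,d) = O(n^d)$;
\item if $k \geq K(d) + d$, then $W(n,k,d) = 2^{\Theta(n)}$.
\end{enumerate}
\end{theorem}

A degree $d$ leaves at most $d$ radii undecided, and it leaves one below $X$ only if $d \leq (\frac{\pi}{2}+o(1))\sqrt{X}$. Hence, on average over $k \leq X$, at most $\pi^2/8 + o(1) \approx 1.23$ degrees lie between the two regimes.

\paragraph*{Our techniques}

For the upper bound we cut the list into sublists, as in~\cite{KS,PP}. As in~\cite{PP}, we multiply each literal by a polynomial $q$ in the number of true literals before it. We need $q(0) > |q(1)| + \cdots + |q(K-1)|$ for some $K$ close to $k$. Such polynomials were constructed by Borwein, Erd\'elyi and K\'os~\cite{BEK} and by Foster and Krasikov~\cite{FK}, and Krasikov and Roditty~\cite{KR} applied them to counts of subwords. Ours comes from an orthogonality relation of classical $L^1$ approximation, which goes back to Korkin and Zolotarev.

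The main difficulty is to show that no other multivariate polynomial does better. We keep the block-by-block induction of Beigel~\cite{Beigel}, and the idea from~\cite{PP} of moving the existing ones instead of adding new ones. Their inductive step, a reduction to the OR function, loses a constant factor in the degree, and we replace it. Ramsey's theorem turns a polynomial that violates the step into a function of the word formed by the outputs of the true literals. (Obtaining order invariance in this way is a standard device; see Yao~\cite{Yao}.) We evaluate this function on the words
\[
{-}, \qquad {+}{-}{-}{-}, \qquad {-}{+}{+}{+}{-}{-}{-}{-}{-}, \qquad \ldots
\]
with runs of lengths $1, 3, 5, \ldots$, and on their negations. Along this sequence the first letter alternates, yet every statistic of degree $m$ is a polynomial of degree $2m$ in the index. The maximum principle then gives the constant $\pi/2$.

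These words were suggested by Uhrig's dynamical decoupling~\cite{Uhrig}, in which the $j$-th pulse is applied at time $\sin^2(j\pi/2N)$. Lemma~\ref{lem:words} is a polynomial counterpart of the universality of that sequence, which was proved by Yang and Liu~\cite{YL}. Alternating binomial weights on the squares, which we use in the last step, also occur in \v{S}palek's dual polynomial for OR~\cite{Spalek}.

\paragraph*{Organization}

Section~\ref{sec:prelim} collects notation and analytic tools. Section~\ref{sec:threshold} proves Theorems~\ref{thm:upper} and~\ref{thm:lower} and Corollary~\ref{cor:exponent}. Section~\ref{sec:width} proves Theorem~\ref{thm:width}. Two auxiliary lemmas are proved in Appendix~\ref{app}.

\section{Preliminaries} \label{sec:prelim}

We write $\N = \{0,1,2,\ldots\}$ and $[n] = \{1,\ldots,n\}$, and we let $e_i$ be the $i$-th unit vector. For $y \in \N^m$ put $|y| = \sum_i y_i$, and let $\Sigma^m_k = \{y \in \N^m : |y| \leq k\}$. The falling factorial is $(t)_l = t(t-1)\cdots(t-l+1)$. A literal is identified with the polynomial $x_i$ or $1-x_i$. The notation $\|p\|$ is used for real polynomials too.

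A \emph{word} is a finite sequence of signs $+$ and $-$, identified with $1$ and $-1$. The empty word is $\varnothing$, and $\overline{w}$ is $w$ with all signs changed. For a word $s$ of length $m$ and $y \in \N^m$, the word $s^y$ consists of $y_1$ copies of $s_1$, then $y_2$ copies of $s_2$, and so on.

We use two results from the literature.

\begin{fact}[{\cite[Theorems 6.2.4 and 11.1.2]{Boas}}] \label{fact:type}
Let $g$ be an entire function with $|g(\tau)| = O(e^{b|\tau|})$ on $\CC$ and $|g| \leq B$ on $\R$. Then $|g(\tau)| \leq Be^{b|\im \tau|}$ on $\CC$. Moreover, $|g'| \leq bB$ and $|g''| \leq b^2B$ on $\R$.
\end{fact}

\begin{fact}[Coppersmith and Rivlin~\cite{CR}] \label{fact:cr}
There is an absolute constant $A$ with the following property. If a polynomial $q$ has degree at most $d \leq K$ and $|q| \leq 1$ on $\{0,1,\ldots,K\}$, then $|q| \leq Ae^{Ad^2/K}$ on $[0,K]$.
\end{fact}

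Complex coefficients are allowed here, at the cost of doubling $A$. Under the same assumptions,
\begin{equation} \label{eq:growth}
|q(z)| \leq Ae^{Ad^2/K} \exp\bigl(2d\sqrt{|z|/K}\bigr) \qquad \text{for all } z \in \CC.
\end{equation}
To see this, apply Fact~\ref{fact:type} with $b = 2d$ to $q(K\sin^2\tau)$, and use $|\im\tau| \leq |\sin\tau|$.

Call an entire function $G$ on $\CC^m$ \emph{slow} if $|G(z)| \leq C\exp(C\sum_i\sqrt{|z_i|})$ for some $C$.

\begin{fact} \label{fact:unique}
A slow function that vanishes on $\N^m$ is identically zero.
\end{fact}
\begin{proof}
By Jensen's formula, a nonzero slow function of one variable has $O(\sqrt{R})$ zeros in the disc of radius $R$, so it cannot vanish on $\N$. For $m > 1$, apply this to one variable at a time. \qed
\end{proof}

We also need a quantitative version, which is proved in Appendix~\ref{app}.

\begin{lemma} \label{lem:sampling}
There is an absolute constant $C_0$ with the following property. Let $\phi$ be an entire function that is bounded on $[0,\infty)$ and satisfies $|\phi(z)| = O(e^{5\sqrt{|z|}})$. Then for all $x \geq 0$,
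\[
|\phi(x)| \leq \Bigl(1 + \frac{C_0}{1+x}\Bigr) \sup_{t \in \N} |\phi(t)|.
\]
\end{lemma}

\section{The threshold on Hamming balls} \label{sec:threshold}

\subsection{Upper bound} \label{sec:upper}

We may assume that no variable occurs twice in the list. Indeed, a repeated literal can be deleted, and a literal whose negation occurred earlier is true whenever it is reached, so it ends the list. On $\ball$ the $(k+1)$-st negated literal is also true whenever it is reached. So we may further assume that at most $k$ literals are negated.

Sublists are combined with geometrically decreasing multipliers, as in~\cite{KS}. The following form of this construction is verified in Appendix~\ref{app}.

\begin{lemma} \label{lem:outer}
Let $0 < \gamma \leq 1$, and let a decision list be cut into $m$ consecutive sublists. Suppose that each sublist has a real multilinear polynomial, of degree at most $d$ and weight at most $w$, that behaves as follows on $\ball$. It is zero if no literal of the sublist is true. Otherwise its sign is the output of the first true literal of the sublist, and its absolute value lies in $[\gamma, 2]$. Then the list has a PTF on $\ball$ of degree at most $d$ and weight at most $(k+1)^d\bigl(m(5/\gamma)^m w + 1\bigr)$.
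\end{lemma}

The constant $\pi/2$ enters through the inner polynomial.

\begin{lemma} \label{lem:inner}
Let $d, K \geq 1$ be integers with $K + \frac15 \leq 4(d+1)^2/\pi^2$. Then there is a real polynomial $q$ of degree at most $d-1$ with $q(0) = 1$ and
\[
\sum_{t=1}^{K-1} |q(t)| \leq 1 - \Omega(1/K).
\]
\end{lemma}
\begin{proof}
Put $N = d+1$ and $a_j = \sin^2(j\pi/2N)$ for $0 \leq j \leq N$. Let $\chi(x) = (-1)^j$ on $(a_j, a_{j+1})$. Then $\int_0^1 \chi u = 0$ for every polynomial $u$ of degree at most $d-1$. Indeed, the substitution $x = \sin^2(\theta/2)$ turns $u(x)\,dx$ into a sine polynomial of degree at most $d$ times $d\theta$. It turns $\chi$ into $\sign \sin N\theta$, whose sine series contains only frequencies divisible by $N$.

Take $u(x) = \prod_{j=2}^{d} (1 - x/a_j)$. Then $\chi u = u$ on $(0,a_1)$ and $\chi u = -|u|$ on $(a_1,1)$, so
\begin{equation} \label{eq:half}
\int_0^{a_1} u = \int_{a_1}^1 |u|.
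\end{equation}
Let $\tau = (1 + \frac{1}{5K})a_1$. Since $a_1 \leq \pi^2/(4N^2)$, we have $K\tau \leq 1$ and $\tau \leq 3/N^2$. Since $a_j \geq j^2/N^2$, on $[0,\tau]$ we have $c_0 \leq u \leq 1$, where $c_0 = \prod_{j \geq 2}(1 - 3/j^2) > 0$. Define
\[
q(t) = \int_{t\tau}^{(t+1)\tau} u \Big/ \int_0^\tau u.
\]
This polynomial has degree at most $d-1$, and $q(0) = 1$. By~\eqref{eq:half},
\[
\sum_{t=1}^{K-1} |q(t)| \leq \frac{\int_\tau^1 |u|}{\int_0^\tau u} = 1 - \frac{2\int_{a_1}^\tau u}{\int_0^\tau u} \leq 1 - \frac{2c_0(\tau - a_1)}{\tau} = 1 - \frac{2c_0}{5K+1}.
\]
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:upper}]
Cut the list into $m = O(\sqrt{k})$ sublists, each with at most $\lfloor\sqrt{k}\rfloor$ negated literals. On any input from the ball, at most $K = k + \lfloor\sqrt{k}\rfloor$ literals of a sublist are true. We have
\[
4(d+1)^2/\pi^2 \geq (\sqrt{k} + 2/\pi)^2 \geq K + \tfrac15,
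\]
so Lemma~\ref{lem:inner} provides a polynomial $q$. To a sublist $(\ell_1,b_1), \ldots, (\ell_h,b_h)$ assign
\[
\sum_{i=1}^h b_i\, \ell_i\, q(\ell_1 + \cdots + \ell_{i-1}).
\]
If the true literals have indices $i_0 < i_1 < \cdots$, then the value is $\sum_t b_{i_t} q(t)$. It therefore satisfies the conditions of Lemma~\ref{lem:outer} with $\gamma = \Omega(1/k)$.

On $\{0,\ldots,K-1\}$ we have $|q| \leq 1$. On this set Newton's formula gives $q(t) = \sum_{l < \min(d,K)} \alpha_l \binom{t}{l}$ with $|\alpha_l| \leq 2^l$. On Boolean inputs, $\binom{\ell_1 + \cdots + \ell_{i-1}}{l}$ is the $l$-th elementary symmetric polynomial in the literals, and it has weight at most $(2n)^l$. So the polynomial of a sublist can be written with degree at most $d$ and weight at most $d\,4^d n^d$. Lemma~\ref{lem:outer} now gives weight $k^{O(\sqrt{k})}n^d$. \qed
\end{proof}

\subsection{Lower bound} \label{sec:lower}

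We first reduce Theorem~\ref{thm:lower} to a statement that does not involve $n$.

\begin{definition}
A real polynomial $P$ in $M$ variables is \emph{$(k,d)$-bounded} if $\deg P \leq d$ and $|P| \leq 1$ on $\Sigma^M_k$. It is \emph{$(k,d)$-alternating} if, in addition, $(-1)^i P(y) \geq 0$ for every nonzero $y \in \Sigma^M_k$, where $i$ is the first index with $y_i > 0$.
\end{definition}

\begin{lemma} \label{lem:chain}
Suppose that every $(k,d)$-alternating polynomial $P$ in $M$ variables has $|P(0)| \leq \frac12$. Then every PTF $p$ of degree at most $d$ for $\OMB_n$ on $\ball$ has weight at least $2^{\lfloor n/(2Mk) \rfloor}$.
\end{lemma}
\begin{proof}
Let $N_t$ be the maximum of $|p|$ over the points of the ball that are supported on the first $2Mkt$ positions. Then $1 \leq N_t \leq \|p\|$. It suffices to show that $N_{t+1} \geq 2N_t$ whenever $2Mk(t+1) \leq n$.

Let $x$ attain $N_t$, and write $x = v_1 + \cdots + v_k$, where each $v_a$ is zero or a unit vector. Among the next $2Mk$ positions choose distinct positions $\rho(i,a)$, for $i \in [M]$ and $a \in [k]$, such that $\rho(i,a) \equiv i \pmod 2$ and $\rho(i,a) > \rho(i',a')$ whenever $i < i'$. For a map $g \colon [k] \to \{0,\ldots,M\}$ put
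\[
x(g) = \sum_{a \,:\, g(a) = 0} v_a + \sum_{a \,:\, g(a) > 0} e_{\rho(g(a),a)} \in \ball.
\]
For $y \in \Sigma^M_k$, let $P(y)$ be the average of $p(x(g))/N_{t+1}$ over all $g$ with $|g^{-1}(i)| = y_i$ for every $i \in [M]$.

Each coordinate of $x(g)$ is either identically zero or the indicator of an event $g(a) = i$. Consider a product of $l$ different indicators, of which $l_i$ refer to the value $i$. It is zero if two of them refer to the same $a$. Otherwise its average is $\prod_{i=0}^M (y_i)_{l_i}/(k)_l$, where $y_0 = k - |y|$. Hence $P$ is given by a polynomial of degree at most $d$.

We have $|P| \leq 1$ on $\Sigma^M_k$ by the definition of $N_{t+1}$. If $i \in [M]$ is the first index with $y_i > 0$, then the last one in $x(g)$ is at a position with the parity of $i$. So $P$ is $(k,d)$-alternating, and $N_t/N_{t+1} = |P(0)| \leq \frac12$. \qed
\end{proof}

The arguments of~\cite{Beigel,PP} correspond to $M = 1$. That case gives no growth at all once $d \geq \sqrt{k}$. Indeed, if $T_d$ is the Chebyshev polynomial, then
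\[
P(t) = (1-t)\,\frac{1 - T_d(1-2t/k)}{2d^2t/k}
\]
is $(k,d)$-alternating for such $d$, and $P(0) = 1$. To reach $\frac{\pi}{2}\sqrt{k}$ we let $M$ grow.

\begin{theorem} \label{thm:key}
For every $c \in (0,\pi/2)$ there are $M$ and $k_0$ such that, for all $k \geq k_0$, every $(k, c\sqrt{k})$-alternating polynomial $P$ in $M$ variables has $|P(0)| \leq \frac12$.
\end{theorem}

The proof needs three lemmas. The first one passes from polynomials in many variables to a function of words.

\begin{lemma} \label{lem:ramsey}
For $\nu = 1, 2, \ldots$ let $P_\nu$ be a $(k_\nu, d_\nu)$-alternating polynomial in $\nu$ variables, where $k_\nu \to \kappa \in \N \cup \{\infty\}$. After passing to a subsequence, there is a function $F$ on the words of length at most $\kappa$, with values in $[-1,1]$, such that:
\begin{enumerate}
\item[(a)] $F(\varnothing) = \lim P_\nu(0)$, and $w_1F(w) \geq 0$ for every nonempty $w$;
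\item[(b)] for every word $s$ of length $m \geq 1$ there are $(k_\nu,d_\nu)$-bounded polynomials $Q_\nu$ in $m$ variables such that $Q_\nu(y) \to F(s^y)$ for all $y \in \N^m$ with $|y| \leq \kappa$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $i \leq \nu/2$ put $e(i,-) = e_{2i-1}$ and $e(i,+) = e_{2i}$. For a set of indices $I = \{i_1 < \cdots < i_t\}$ and a word $w$ of length $t \leq k_\nu$, let
\[
P_\nu(I,w) = P_\nu\bigl(e(i_1,w_1) + \cdots + e(i_t,w_t)\bigr) \in [-1,1].
\]
If $t \geq 1$, then $w_1P_\nu(I,w) \geq 0$.

Fix an integer $L \geq 1$, and take $\nu$ so large that $k_\nu \geq \min(L,\kappa)$. For each $t \leq \min(L,\kappa)$, colour every $t$-element set $I$ by the tuple $(\lfloor L P_\nu(I,w) \rfloor)_{|w| = t}$. The number of colours is bounded in terms of $L$. Apply Ramsey's theorem for each $t$ in turn. If $\nu$ is large enough, we obtain a set $H$ of $L^2$ indices in which, for each such $t$, all $t$-element subsets have the same colour.

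Choose such a $\nu = \nu(L)$, increasing with $L$. Put $F_L(w) = P_\nu(I,w)$ for some $I \subseteq H$ of size $|w|$. A different choice of $I$ changes the value by at most $1/L$. Along a subsequence, $F_L$ converges pointwise to a function $F$, which satisfies (a).

For (b), let $L \geq m$, and take consecutive disjoint subsets $H_1 < \cdots < H_m$ of $H$, each of size $L$. Given $y \in \N^m$, choose indices $i_{l,a} \in H_l$ for $l \in [m]$ and $a \in [y_l]$, uniformly and independently. Put
\[
Q_\nu(y) = \mathbb{E}\, P_\nu\Bigl(\sum_{l,a} e(i_{l,a}, s_l)\Bigr).
\]
Then $|Q_\nu| \leq 1$ on $\Sigma^m_{k_\nu}$. The coordinates of the random vector are multinomial counts. A product of falling factorials of the counts in $H_l$, of total order $t$, has expectation $(y_l)_t/L^t$, and different $l$ are independent. Hence $Q_\nu$ is a polynomial of degree at most $d_\nu$.

For fixed $y$, the indices $i_{l,a}$ are distinct with probability tending to $1$. In that case the value of $P_\nu$ is within $1/L$ of $F_L(s^y)$. \qed
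\end{proof}

The second lemma extends $F$ to runs of complex length. It is important that the constant in part (b) does not depend on the number of runs.

\begin{lemma} \label{lem:extend}
In Lemma~\ref{lem:ramsey}, let $\kappa = \infty$ and $d_\nu = c\sqrt{k_\nu}$ with $0 < c < \pi/2$. For every word $s$ of length $m \geq 1$ there is a slow function $F_s$ on $\CC^m$ with $F_s(y) = F(s^y)$ on $\N^m$. These functions have the following properties.
\begin{enumerate}
\item[(a)] For each fixed nonzero $v \in \N^m$, we have $|F_s(\lambda v)| = O(e^{2c\sqrt{|v||\lambda|}})$ for $\lambda \in \CC$.
\item[(b)] For $y \in [0,\infty)^m$, we have $|F_s(y)| \leq \prod_{i=1}^m \bigl(1 + \frac{C_0}{1+y_i}\bigr)$.
\item[(c)] There is a function $\Gamma$ on words, independent of $s$, with $\Gamma(\varnothing) = F(\varnothing)$ and
\[
F_s(z) = \sum_{\alpha \in \N^m} \Gamma(s^\alpha)\, \frac{z_1^{\alpha_1} \cdots z_m^{\alpha_m}}{\alpha_1! \cdots \alpha_m!}.
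\]
\end{enumerate}
\end{lemma}
\begin{proof}
Let $Q_\nu$ be given by Lemma~\ref{lem:ramsey}(b). Fix $i \in [m]$. Consider the box with a corner at the origin that has side $\lfloor k_\nu/2 \rfloor$ in direction $i$ and side $\lfloor k_\nu/(2m) \rfloor$ in the other directions. Its integer points lie in $\Sigma^m_{k_\nu}$.

Apply Fact~\ref{fact:cr} and~\eqref{eq:growth} to one variable at a time, noting that $2\sqrt{2}\,c < 5$. For large $\nu$ this shows that $|Q_\nu| \leq C$ on the real box, and that
\begin{equation} \label{eq:box}
|Q_\nu(z)| \leq C \exp\Bigl(5\sqrt{|z_i|} + C\sum_{l \neq i} \sqrt{|z_l|}\Bigr) \qquad \text{on } \CC^m,
\end{equation}
where $C$ depends only on $m$. By Montel's theorem, a subsequence converges locally uniformly to an entire function $F_s$. This function equals $F(s^y)$ on $\N^m$, is bounded on $[0,\infty)^m$, and satisfies~\eqref{eq:box} for every $i$.

For (a), apply~\eqref{eq:growth} to $\lambda \mapsto Q_\nu(\lambda v)$ with $K = \lfloor k_\nu/|v| \rfloor$, and pass to the limit.

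For (b), observe that $F_s$ satisfies the assumptions of Lemma~\ref{lem:sampling} in each variable when the other variables are fixed in $[0,\infty)$. Start from $|F_s| \leq 1$ on $\N^m$, and apply that lemma to the variables one after another.

For (c), put $\Gamma(u) = \partial_1 \cdots \partial_{|u|} F_u(0)$ for every nonempty word $u$. Let $\alpha \neq 0$ and $u = s^\alpha$. Split the coordinates of $z' \in \CC^{|\alpha|}$ into consecutive groups of sizes $\alpha_1, \ldots, \alpha_m$, and let $z_i$ be the sum of the $i$-th group. For $z' \in \N^{|\alpha|}$ the words $u^{z'}$ and $s^z$ coincide, so $F_u(z') = F_s(z)$. By Fact~\ref{fact:unique}, this identity holds for all complex $z'$. Differentiating it once in each coordinate of $z'$ gives $\Gamma(s^\alpha) = \partial^\alpha F_s(0)$. So (c) is the Taylor expansion of $F_s$. \qed
\end{proof}

The third lemma is algebraic. For $j \geq 0$, let $s(j)$ be the word of length $j$ whose signs alternate and whose last letter is $-$, and let $s(-j) = \overline{s(j)}$. For all $j \in \Z$ put
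\[
v(j) = (1, 3, \ldots, 2|j|-1), \qquad w^{(j)} = s(j)^{v(j)}.
\]
The word $w^{(j)}$ has length $j^2$. Its first letter is $(-1)^j$ if $j > 0$, and $-(-1)^j$ if $j < 0$.

Let $X_+$ and $X_-$ be noncommuting variables, and consider the formal power series
\[
S_j = \exp\bigl(X_{s(j)_1}\bigr) \exp\bigl(3X_{s(j)_2}\bigr) \cdots \exp\bigl((2|j|-1)X_{s(j)_{|j|}}\bigr), \qquad S_0 = 1.
\]
Let $S_{j,m}$ be the homogeneous part of $S_j$ of degree $m$.

\begin{lemma} \label{lem:words}
Every coefficient of $S_{j,m}$, as a function of $j \in \Z$, is a polynomial of degree at most $2m$.
\end{lemma}

For example, for $j = -3, \ldots, 4$ the coefficient of $X_-X_+$ is $15, 3, 0, 0, 0, 0, 3, 15$, which is $(j+1)j(j-1)(j-2)/8$.

\begin{proof}
Let a bar denote the automorphism that exchanges $X_+$ and $X_-$. Then $S_{-j} = \overline{S_j}$, and
\begin{equation} \label{eq:rec}
S_j = \overline{S_{j-1}}\, \exp\bigl((2j-1)X_-\bigr) \qquad \text{for all } j \in \Z.
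\end{equation}
For $j \geq 1$ this is the definition. For $j \leq 0$, the identity with index $1-j$ reads $\overline{S_{j-1}} = S_j \exp((1-2j)X_-)$, which is equivalent to~\eqref{eq:rec}.

We use induction on $m$. The case $m = 0$ is clear. For $m \geq 1$, equation~\eqref{eq:rec} gives
\[
S_{j,m} - \overline{S_{j-1,m}} = R(j), \qquad \text{where } R(j) = \sum_{l=1}^m \overline{S_{j-1,m-l}}\, \frac{(2j-1)^l X_-^l}{l!}.
\]
By the inductive hypothesis, $R$ is a polynomial in $j$ of degree at most $2m-1$. Put $E_j = S_{j,m} + \overline{S_{j,m}}$ and $D_j = S_{j,m} - \overline{S_{j,m}}$. Then
\[
E_j - E_{j-1} = R(j) + \overline{R(j)}, \qquad D_j + D_{j-1} = R(j) - \overline{R(j)}.
\]
By the first equation, $E_j$ is a polynomial of degree at most $2m$.

The linear map $U(j) \mapsto U(j) + U(j-1)$ preserves degrees, so the second equation has a polynomial solution $U$ of degree at most $2m-1$. Hence $D_j = U(j) + (-1)^j Z$ for some $Z$ independent of $j$. From $D_{-j} = -D_j$ we get $U(j) + U(-j) = -2(-1)^jZ$ for all $j$. The left side is a polynomial, so $Z = 0$. The lemma follows, since $S_{j,m} = (E_j + D_j)/2$. \qed
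\end{proof}

\begin{proof}[of Theorem~\ref{thm:key}]
Suppose that the theorem fails. Then for every $\nu$ there are $k_\nu \geq \nu$ and a $(k_\nu, c\sqrt{k_\nu})$-alternating polynomial $P_\nu$ in $\nu$ variables with $|P_\nu(0)| > \frac12$. Take $F$, $F_s$ and $\Gamma$ from Lemmas~\ref{lem:ramsey} and~\ref{lem:extend}. Then $|F(\varnothing)| \geq \frac12$. We will show that $F(\varnothing) = 0$.

Define the entire functions
\[
f_j(\sigma) = F_{s(j)}\bigl(\sigma^2 v(j)\bigr) \quad (j \neq 0), \qquad f_0(\sigma) = F(\varnothing).
\]
Thus $f_j(1) = F(w^{(j)})$. Regard $\Gamma$ as a linear functional on polynomials in $X_+$ and $X_-$, by identifying monomials with words. By Lemma~\ref{lem:extend}(c),
\begin{equation} \label{eq:taylor}
f_j(\sigma) = \sum_{m \geq 0} \Gamma(S_{j,m})\, \sigma^{2m}.
\end{equation}
By Lemma~\ref{lem:words}, $\Gamma(S_{j,m})$ is a polynomial in $j$ of degree at most $2m$.

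Next we bound $f_j$. Let $r \geq 2$ be an integer, let $\lambda = r^{-2/3}$, and let $1 \leq |j| \leq r$. Consider $g(\tau) = F_{s(j)}((\lambda + \tau^2)v(j))$. Since $|v(j)| = j^2$, Lemma~\ref{lem:extend}(a) gives $|g(\tau)| = O(e^{2c|j||\tau|})$. For real $\tau$, Lemma~\ref{lem:extend}(b) gives
\[
|g(\tau)| \leq \prod_{i=1}^r \Bigl(1 + \frac{C_0}{\lambda i}\Bigr) \leq (er)^{C_0/\lambda}.
\]
Given $\sigma \in \CC$, choose $\tau$ with $\tau^2 = \sigma^2 - \lambda$, so that $f_j(\sigma) = g(\tau)$. The identity $2(\im\tau)^2 = |\tau^2| - \re(\tau^2)$ yields $(\im\tau)^2 \leq (\im\sigma)^2 + \lambda$. So Fact~\ref{fact:type} gives
\begin{equation} \label{eq:fj}
|f_j(\sigma)| \leq B_r\, e^{2c|j||\im\sigma|}, \qquad B_r = (er)^{C_0/\lambda} e^{2cr\sqrt{\lambda}} = e^{O(r^{2/3}\log r)}.
\end{equation}
This bound also holds for $j = 0$.

Let $\xi \in \{-1,1\}$ be the sign of $F(\varnothing)$, and put
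\[
\Psi(\sigma) = \sum_{j=-r}^{r} (-1)^j \binom{2r}{r+j} (j+\xi) f_j(\sigma).
\]
At $\sigma = 1$ all terms are nonnegative, by Lemma~\ref{lem:ramsey}(a). Indeed, for $j > 0$ both $(-1)^jF(w^{(j)})$ and $j + \xi$ are nonnegative, and for $j < 0$ both are nonpositive. Keeping only the term $j = 0$, we get
\begin{equation} \label{eq:below}
\Psi(1) \geq \binom{2r}{r} |F(\varnothing)| \geq \frac{4^r}{2r+1}\, |F(\varnothing)|.
\end{equation}

The alternating binomial sum annihilates all polynomials in $j$ of degree less than $2r$. For $m < r$, the polynomial $(j+\xi)\Gamma(S_{j,m})$ has degree at most $2r-1$. So, by~\eqref{eq:taylor}, $\Psi$ has a zero of order at least $2r$ at the origin. Consequently
\[
\Phi(\sigma) = \frac{\Psi(\sigma)}{(2\sin c\sigma)^{2r}}
\]
is holomorphic on the closed strip $|\re\sigma| \leq \pi/(2c)$.

Write $y = \im\sigma$. By~\eqref{eq:fj},
\[
|\Psi(\sigma)| \leq (r+1)B_r \sum_{j=-r}^r \binom{2r}{r+j} \bigl(e^{2cjy} + e^{-2cjy}\bigr) = 2(r+1)B_r\, (2\cosh cy)^{2r}.
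\]
On the two boundary lines of the strip, $|\sin c\sigma| = \cosh cy$. Everywhere, $|\sin c\sigma| \geq |\sinh cy|$, and $\cosh cy/|\sinh cy| \to 1$ as $|y| \to \infty$. The maximum principle, applied to rectangles of growing height, gives $|\Phi| \leq 2(r+1)B_r$ on the whole strip.

Since $c < \pi/2$, the strip contains the point $\sigma = 1$. Comparing with~\eqref{eq:below}, we obtain
\[
|F(\varnothing)| \leq 2(r+1)(2r+1)\, B_r\, (\sin c)^{2r}.
\]
Here $\sin c < 1$ and $B_r = e^{o(r)}$, so the right side tends to zero as $r \to \infty$. This is a contradiction. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:lower}]
Take $M$ and $k_0$ from Theorem~\ref{thm:key} with $c = \pi/2 - \varepsilon$. Put $k' = \max(k_0, \lceil d^2/c^2 \rceil)$. Then $k' \leq k$ and $d \leq c\sqrt{k'}$. A PTF on the ball of radius $k$ is also a PTF on the ball of radius $k'$. By Lemma~\ref{lem:chain}, its weight is at least $2^{\lfloor n/(2Mk') \rfloor}$. Finally, $2Mk' \leq d^2/\delta$ for some $\delta > 0$ that depends only on $\varepsilon$. \qed
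\end{proof}

To handle unrestricted degree we use a random restriction, in the manner of Krause and Pudl\'ak~\cite{KP}.

\begin{proof}[of Corollary~\ref{cor:exponent}]
The upper bound follows from Theorem~\ref{thm:upper}. For the lower bound, fix $\varepsilon \in (0,1)$ and put
\[
d_0 = \lfloor (\pi/2 - \varepsilon)\sqrt{k} \rfloor, \qquad h = k^2\lceil \log_2 n \rceil, \qquad b = \lfloor n/(2h) \rfloor = n^{1-o(1)}.
\]
Let $p$ be a PTF of any degree for $\OMB_n$ on the ball. Take $h$ consecutive intervals of $2b$ positions each. In the $i$-th interval keep one uniformly random position with the parity of $i$, independently for each $i$. Set all other variables to zero. The result is a PTF for $\OMB_h$ on $\{0,1\}^h_{\leq k}$ of weight at most $\|p\|$.

The polynomial $p$ has at most $\|p\|$ monomials. Each monomial of degree greater than $d_0$ survives with probability at most $b^{-d_0-1}$. So either $\|p\| \geq b^{d_0+1} \geq n^{(\pi/2 - \varepsilon - o(1))\sqrt{k}}$, or some restriction has degree at most $d_0$. In the second case Theorem~\ref{thm:lower} gives the stronger bound $\|p\| \geq 2^{\lfloor \delta h/d_0^2 \rfloor} = n^{\Omega(k)}$. Since $\varepsilon$ is arbitrary, the corollary follows. \qed
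\end{proof}

\section{The width of the transition} \label{sec:width}

In this section $k$ and $d$ are fixed, and we describe the critical radius by a finite system of linear inequalities.

For words $u$ and $w$, let $\binom{w}{u}$ be the number of occurrences of $u$ as a not necessarily contiguous subword of $w$. Let $V_d$ be the real span of the functions $w \mapsto \binom{w}{u}$ with $|u| \leq d$. By M\"obius inversion, a function $F$ on the words of length at most $k$ has a unique expansion $F(w) = \sum_{|u| \leq k} c_u \binom{w}{u}$. Its coefficients are
\begin{equation} \label{eq:mobius}
c_u = \sum_{y \in \{0,1\}^{|u|}} (-1)^{|u|-|y|} F(u^y).
\end{equation}
For a concatenation $wv$ we have
\begin{equation} \label{eq:concat}
\binom{wv}{u} = \sum_{u = u'u''} \binom{w}{u'} \binom{v}{u''}.
\end{equation}

\begin{definition}
$K(d)$ is the least $k$ for which no $F \in V_d$ satisfies $w_1F(w) > 0$ for all words $w$ with $1 \leq |w| \leq k$.
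\end{definition}

The proof below shows that such a $k$ exists.

\begin{proof}[of Theorem~\ref{thm:width}]
Let $k < K(d)$, and take $F \in V_d$ that satisfies these strict inequalities. Replace $F(w)$ by $F(w) - F(\overline{w})$ and rescale. We may then assume that $F(\varnothing) = 0$, and that $\gamma \leq w_1F(w) \leq 2$ for $1 \leq |w| \leq k$, where $\gamma \in (0,1]$.

Simplify the decision list as in Section~\ref{sec:upper}. Cut it into at most $2k+1$ sublists so that each negated literal forms a sublist by itself. At most $k$ literals of a sublist can then be true at once. To a sublist assign the polynomial
\[
\sum_{l=1}^{d}\ \sum_{i_1 < \cdots < i_l} c_{b_{i_1} \cdots b_{i_l}}\, \ell_{i_1} \cdots \ell_{i_l},
\]
where the $c_u$ are the coefficients of $F$. Its weight is $O(n^d)$. Its value is $F(w)$, where $w$ lists the outputs of the true literals in order. Lemma~\ref{lem:outer} now gives part~1. Comparing part~1 with Theorem~\ref{thm:lower}, we see that $K(d)$ is finite and that $K(d) \leq (4/\pi^2 + o(1))d^2$.

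Now let $k \geq K(d) + d$. Weight $2^{O(n)}$ is achieved by the linear polynomial $\sum_{i=1}^h 2^{h+1-i}b_i\ell_i + b_{h+1}$. The lower bound follows from Lemma~\ref{lem:chain} if the assumption of that lemma holds for some $M$. Suppose that it holds for no $M$. Then Lemma~\ref{lem:ramsey}, with $k_\nu = k$ and $d_\nu = d$, gives a function $F$ on the words of length at most $k$ with $F(\varnothing) \neq 0$ and $w_1F(w) \geq 0$.

For $d < |u| \leq k$, the sum~\eqref{eq:mobius} is a limit of differences of order $|u|$ of polynomials of degree at most $d$, by Lemma~\ref{lem:ramsey}(b). So it is zero, and we may regard $F$ as an element of $V_d$.

By the definition of $K(d)$ and Gordan's theorem of the alternative, there is a nonzero function $\mu \geq 0$ on the nonempty words of length at most $K(d)$ such that
\[
\sum_w \mu(w)\, w_1\, G(w) = 0 \qquad \text{for all } G \in V_d.
\]
Fix a word $w^*$ with $\mu(w^*) > 0$. For $|v| \leq d$ take $G(w) = F(wv)$, which lies in $V_d$ by~\eqref{eq:concat}. Since $|wv| \leq k$, every term of the sum is nonnegative, so every term is zero. Thus $F(w^*v) = 0$ for all $|v| \leq d$.

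The function $v \mapsto F(w^*v)$ also lies in $V_d$, and by~\eqref{eq:mobius} all its coefficients vanish. On the other hand, let $u$ be a longest word for which the coefficient $c_u$ of $F$ is nonzero. By~\eqref{eq:concat}, the coefficient of $\binom{v}{u}$ in $F(w^*v)$ is $\sum_{u'} c_{u'u}\binom{w^*}{u'} = c_u \neq 0$. This contradiction proves part~2.

Finally, let $d$ be large and $k = \lfloor 4d^2/\pi^2 \rfloor$. By Theorem~\ref{thm:upper}, $W(n,k,d)$ is polynomial in $n$. So part~2 gives $K(d) + d > k$, and hence $K(d) = (4/\pi^2 + o(1))d^2$. \qed
\end{proof}

\section{Discussion}

The proof of Theorem~\ref{thm:lower} uses Ramsey's theorem and compactness. It gives no explicit values for $\delta$ and $k_0$, and no rate of convergence of $K(d)/d^2$ to $4/\pi^2$. It would be interesting to know whether $K(d) = 4d^2/\pi^2 + O(d)$, which would place the threshold at degree $\frac{\pi}{2}\sqrt{k} + O(1)$. A related question is how the best $\delta$ behaves as $\varepsilon \to 0$.

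Theorem~\ref{thm:width} says nothing about the radii $K(d) \leq k < K(d) + d$. Polynomial weight can occur there: we have $K(1) = 2$, and yet $1 + \sum_i (-1)^i\, 2i\, x_i$ is a PTF for $\OMB_n$ on the ball of radius $2$. We do not know whether $W(n,k,d)$ is both superpolynomial and subexponential for any fixed pair $(k,d)$.

\appendix

\section{Omitted proofs} \label{app}

\begin{proof}[of Lemma~\ref{lem:sampling}]
Put $B = \sup_{x \geq 0}|\phi(x)|$ and $\beta = \sup_{t \in \N}|\phi(t)|$. Apply Fact~\ref{fact:type} to $g(\tau) = \phi(\tau^2)$. It gives $|\phi(z)| \leq Be^{5\sqrt{|z|}}$ on $\CC$ and $|g''| \leq 25B$ on $\R$. Since $g'(0) = 0$, we also have $|g'(\tau)/\tau| \leq 25B$ for real $\tau \neq 0$. Hence, for $x = \tau^2 > 0$,
\[
|\phi''(x)| = \frac{|g''(\tau) - g'(\tau)/\tau|}{4\tau^2} \leq \frac{13B}{x}.
\]
For $x \geq 1$, linear interpolation between the neighbouring integers gives $|\phi(x)| \leq \beta + 13B/(8\lfloor x \rfloor)$. Since $\lfloor x \rfloor \geq (1+x)/3$, it follows that
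\begin{equation} \label{eq:interp}
|\phi(x)| \leq \beta + \frac{5B}{1+x}.
\end{equation}
For $0 \leq x < 1$ this inequality is trivial.

It remains to show that $B \leq C\beta$ for an absolute constant $C$. If not, there is a sequence of admissible functions with $B = 1$ and $\beta \to 0$. By~\eqref{eq:interp}, all but finitely many of them have absolute value at least $\frac12$ somewhere in $[0,20]$. All of them are bounded by $e^{5\sqrt{|z|}}$. By Montel's theorem, a subsequence converges locally uniformly to a nonzero slow function that vanishes on $\N$. This contradicts Fact~\ref{fact:unique}. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:outer}]
Let $p_1, \ldots, p_m$ be the polynomials of the sublists, and let $b$ be the default output. Put $R = 5/\gamma$ and
\[
p = \sum_{i=1}^m R^{m+1-i}p_i + b.
\]
If no literal is true, then $p(x) = b$. Otherwise let the first true literal lie in the $i$-th sublist. The earlier terms vanish. The $i$-th term has the correct sign and absolute value at least $5R^{m-i}$. The remaining terms contribute at most $2(R^{m-i} + \cdots + R + 1) \leq 4R^{m-i}$. So on the ball $p$ has the correct sign and $|p| \geq 1$. Also $\|p\| \leq mR^mw + 1$.

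At a point of the ball, at most $(k+1)^d$ multilinear monomials of degree at most $d$ are nonzero. Multiply $p$ by $(k+1)^d$, and round every coefficient toward zero to an integer. The rounding does not increase the weight, and it changes each value by less than $(k+1)^d$. Hence all signs are preserved. \qed
\end{proof}

\end{document}
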